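\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\piv}{piv}
\DeclareMathOperator{\TV}{TV}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\newcommand{\Lift}{\textnormal{\textsc{Lift}}}
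\newcommand{\List}{\textnormal{\textsc{List}}}

\title{The Smoothed Complexity of Exact\\ Distributionally Robust Optimization over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally Robust Optimization (DRO) over time protects decisions against an ambiguity set that shrinks as observations arrive. For binary decisions, an exact robust optimum can require exponentially many calls to a solver for the nominal problem, however much data is available. We determine how many calls are needed when the costs are randomly perturbed. Let $\kappa_t$ be the ratio of the remaining cost ambiguity to the size of the perturbation, summed over the $n$ variables. We give an exact algorithm that makes $2^{\OO(1+\kappa_t)}$ nominal calls in expectation, for any feasible set, any ambiguity set and any number of scenarios. For the usual confidence regions on a fixed scenario set, $t$ observations therefore reduce the exponent from $n$ to $\OO(n\sqrt{\log t/t})$. After roughly $n^2$ observations, a constant expected number of calls solves all remaining rounds. The exponent is optimal. With two scenarios, $2^{\Omega(\kappa_t)}$ calls are needed even to improve on the guarantee of a single call by more than a constant factor. Under the randomized Gap Exponential Time Hypothesis, the exponent is also optimal for arbitrary algorithms on a route choice problem. The upper bound holds for every Lipschitz nonlinear term added to a binary program.
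\end{abstract}

\section{Introduction}

A planner who faces the same discrete problem every day usually has a good solver for its nominal version, in which the distribution of the costs is taken as known. Distributionally Robust Optimization (DRO) accounts for the error in that distribution, but it destroys the structure on which the solver relies. Already the shortest path problem becomes NP-hard when the worse of two scenarios is to be minimized \citep{KY}. On the other hand, each day brings a new observation, and the ambiguity decreases. It is natural to ask how much computation these observations save.

\citet{Aigner} introduced DRO over time with the aim of solving mixed-integer DRO problems at the cost of nominal ones. Their algorithm makes one nominal call per round and has average regret $\OO(\log T/\sqrt T)$ against the exact robust optima. This guarantee does not yet capture the effect of robustness. A solution that ignores ambiguity loses at most a constant times the radius of the ambiguity set, which is $\OO(\sqrt{\log t/t})$ in round $t$.

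In this article, we determine the cost of computing the robust optimum itself, as a single feasible decision. We use smoothed analysis \citep{ST}: the instance is arbitrary, and its costs are then perturbed at random. The resulting complexity is exponential in $n/\sqrt t$, up to the logarithm in the radius. Our lower bound also shows that without a perturbation the complexity stays exponential in $n$ in every round.

\subsubsection*{Problem Statement.}

Let $\emptyset\neq\mX\subseteq\{0,1\}^n$ be a feasible set and let $\mS$ be a finite or infinite set of scenarios. The cost of $x$ in scenario $s$ is
\[
f(x,s)=\ip{c}{x}+f_0(x,s).
\]
The set $\mX$ and the function $f_0$ are arbitrary. Further variables of any type may be minimized out inside $f_0$, provided that their costs are certain or that they are chosen after $s$ is revealed.

In round $t$, the observations determine an ambiguity set $\mP_t$ and an estimate $\hat p_t\in\mP_t$ of the true distribution $p^*$. We want to solve
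\begin{equation}\label{eq:dro}\tag{DRO$_t$}
\min_{x\in\mX}W_t(x),\qquad W_t(x):=\sup_{p\in\mP_t}\E_{s\sim p}[f(x,s)],
\end{equation}
where all values are assumed to be finite. The \emph{robust penalty} $R_t(x):=W_t(x)-\E_{s\sim\hat p_t}[f(x,s)]$ does not depend on $c$.

A \emph{face} is a subset of $\{0,1\}^n$ obtained by fixing some variables. A \emph{nominal call} takes a distribution $p$, a vector $v\in\R^n$ and a face $F$. It returns a solution of
\[
\min_{x\in\mX\cap F}\ \E_{s\sim p}[f(x,s)]+\ip{v}{x}
\]
or reports that $\mX\cap F$ is empty. Fixings can be simulated by large entries of $v$, so this is the usual linear optimization oracle. We count nominal calls. Besides them, our algorithms evaluate the nominal and worst-case costs of the solutions that the calls return.

The coordinates $c_i$ are independent of each other and of the observations. Each has a unimodal density bounded by $\phi_i$. We write $\mD$ for the class of these product distributions. The vector $c$ is drawn once, before the first round. We call $R\colon\mX\to\R$ \emph{$\eps$-Lipschitz}, for $\eps\in\R^n_{\geq0}$, if
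\[
|R(x)-R(y)|\leq\sum_{i=1}^n\eps_i|x_i-y_i|\qquad\text{for all }x,y\in\mX.
\]
Given a vector $\eps_t$ for which $R_t$ is $\eps_t$-Lipschitz, the parameter that governs the complexity is
\[
\kappa_t:=\sum_{i=1}^n\phi_i\,\eps_{t,i}.
\]

\subsubsection*{Related Work.}

The model of \citet{Aigner} has been carried over to Wasserstein sets by \citet{WS}, who compress the data, and by \citet{CFS}, who use first-order updates. These methods solve the robust problem approximately. The oracle-based methods of \citet{BHKM} and \citet{BK} concern convex feasible sets. Applied to a binary problem, they solve its convex relaxation.

For budgeted uncertainty, \citet{BS} obtain exact binary solutions from $n+1$ nominal calls. In general, polynomially many calls do not suffice \citep{Buchheim}. \citet{Bettiol} and \citet{VBM} therefore combine a linear optimization oracle with branch-and-bound. To our knowledge, no subexponential bound was known for exact methods at this level of generality. \citet{DDM} prove polynomial bounds for branch-and-bound on integer programs with a fixed number of random constraints, whereas our constraints are arbitrary.

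The closest results come from smoothed analysis. Building on the isolation lemma \citep{MVV}, \citet{BV} and \citet{RT} relate smoothed polynomial time for linear binary programs to pseudopolynomial time. \citet{NKBM} treat certain mean--variance path problems. For a fixed number of objectives, the smoothed number of Pareto optima is polynomial \citep{RT,MO,BR}, but a linear oracle need not be able to find them. \citet{Friedlander} studies smoothed stability radii over $0/1$ polytopes. Stability corresponds to small $\kappa_t$, where the nominal optimum is likely to survive, and we do not claim that phenomenon as new. Our main theorem covers large $\kappa_t$, where the robust optimum has to be searched for.

We borrow several tools. Testing a solution against the costs least favorable to it is standard for interval data \citep{YKP}. Revealing one coefficient after all others comes from the isolation lemma, and \citet{MO} and \citet{BR} do this for several coefficients in turn. The latter also work with unimodal densities. Comparing a distribution with its translate is familiar from \citet{KV}. Our oracle lower bound hides one good solution among many, as \citet{Buchheim} does.

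\subsubsection*{Contribution.}

\emph{Exact Algorithm.} We solve \eqref{eq:dro} with $2^{\OO(1+\kappa_t)}$ nominal calls in expectation (Theorem~\ref{thm:main}, Corollary~\ref{cor:dro}). There is no other dependence on $n$, on $\mS$ or on the shape of $\mP_t$. The main new ingredient is a recursion whose subproblems remain randomly perturbed although they are chosen adaptively.

\noindent\emph{Zero Regret over Time.} Once $\kappa_t\leq1/24$, all later rounds together can be solved exactly with $4+8\delta$ expected calls, where $\delta$ bounds the sum of the failure probabilities of the ambiguity sets (Theorem~\ref{thm:time}).

\noindent\emph{Smoothing by the Data.} For weakly correlated Gaussian costs, the sampling error itself serves as the perturbation. This gives a subexponential bound for unperturbed instances (Corollary~\ref{cor:gauss}).

\noindent\emph{Matching Lower Bounds.} The exponent $\Theta(\kappa_t)$ is optimal, unconditionally for oracle algorithms (Theorem~\ref{thm:lower}) and conditionally for all algorithms (Theorem~\ref{thm:eth}).

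\subsubsection*{Outline}

Section~\ref{sec:model} bounds $\kappa_t$ and discusses a baseline method. Section~\ref{sec:algo} contains the algorithm and its analysis. Section~\ref{sec:lower} proves the lower bounds.

\section{Data-Driven DRO with Perturbed Costs}\label{sec:model}

We first relate $\kappa_t$ to the number of observations and to the way in which an instance is perturbed.

\subsection{Ambiguity Sets}

Let $L\in\R^n_{\geq0}$ be such that, for all $x,y\in\mX$, the values of $s\mapsto f(x,s)-f(y,s)$ lie in an interval of length $\sum_iL_i|x_i-y_i|$. For linear costs, $L_i$ can be taken as the range of the $i$th coefficient over the scenarios. We write $\TV$ for the total variation distance.

\begin{lemma}\label{lem:tv}
If $\TV(p,q)\leq r$ for all $p\in\mP$, then $x\mapsto\sup_{p\in\mP}\E_{s\sim p}[f(x,s)]-\E_{s\sim q}[f(x,s)]$ is $rL$-Lipschitz.
\end{lemma}

\begin{proof}
Let $\psi=f(x,\cdot)-f(y,\cdot)$. The values at $x$ and $y$ differ by at most $\sup_{p\in\mP}|\E_p\psi-\E_q\psi|\leq r(\sup\psi-\inf\psi)$.
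\end{proof}

Thus, if $\mP_t$ lies within distance $r_t$ of $\hat p_t$, we may take
\begin{equation}\label{eq:kappa}
\kappa_t=r_t\sum_{i=1}^n\phi_iL_i.
\end{equation}

\paragraph{Finite scenario sets.}
\citet{Aigner} use confidence intervals, $\ell_2$-norm sets and kernel sets with failure probabilities $6\delta/(\pi^2t^2)$. All three have $r_t=\OO(\sqrt{\log t/t})$ when $|\mS|$, $\delta$ and the positive definite kernel matrix are fixed. For bounded $\phi_iL_i$, this gives $\kappa_t=\OO(n\sqrt{\log t/t})$.

\paragraph{Linear costs.}
If $\mS\subseteq\R^n$ and $f_0(x,s)=a(x)+\ip{s}{x}$, we may take $\eps_{t,i}=\sup_{p\in\mP_t}|\E_p[s_i]-\E_{\hat p_t}[s_i]|$. For a Wasserstein ball with respect to an $\ell_q$-norm, this is at most the radius. Continuous distributions are therefore covered as well.

\subsection{Choice of Perturbations}

The class $\mD$ contains Gaussian and uniform perturbations of any cost vector. It also covers scenarios that are perturbed separately, like the congestion scenarios in the routing experiment of \citet{Aigner}. Suppose that the $i$th coefficient of each scenario is drawn independently and uniformly from an interval of length $w_i$. Condition on the differences between scenarios and let $c$ be the first scenario. Then $R_t$ is determined by the observations, and the $c_i$ are independent and uniform on intervals of known lengths $1/\phi_i$. For $|\mS|\geq2$, the length is $w_i$ times a $\mathrm{Beta}(2,|\mS|-1)$ variable, so $\E\phi_i=|\mS|/w_i$. Our bounds apply conditionally on the differences.

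\subsection{Solving DRO via Enumeration}

The simplest exact method lists all solutions that are nearly optimal for the nominal problem. We analyze it in the appendix.

\begin{proposition}\label{prop:enum}
If $0\leq R_t\leq\Delta$ on $\mX$, then enumeration solves \eqref{eq:dro} with at most
\[
1+n\exp\Big(\sqrt{8\Delta\textstyle\sum_i\phi_i}\Big)
\]
nominal calls in expectation.
\end{proposition}

This bound needs no Lipschitz condition. It therefore extends to models with continuous variables whose costs are uncertain, where evaluating a candidate means solving the DRO problem with the binary variables fixed. For Lipschitz penalties, however, $\Delta$ can be of order $\sum_i\eps_{t,i}$. With equal $\phi_i$, the exponent is then of order $\sqrt{n\kappa_t}$, and the bound is superpolynomial even for constant $\kappa_t$. The next section removes this dependence on $n$.

\section{Exact Robust Optimization with a Nominal Solver}\label{sec:algo}

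We consider the more general problem
\begin{equation}\label{eq:gen}
\min_{x\in\mX}\ g(x)+\ip{c}{x}+R(x).
\end{equation}
Here $g$ is arbitrary, $R$ is $\eps$-Lipschitz, and neither depends on $c$. A nominal call minimizes $g(x)+\ip{z}{x}$ over $\mX\cap F$ for given $z$ and $F$. Conditionally on the observations, \eqref{eq:dro} is the case $g=\E_{\hat p_t}[f_0(\cdot,s)]$ and $R=R_t$.

Let $\kappa=\sum_i\phi_i\eps_i$ and fix a positive integer $M\geq40\kappa$. We switch on the penalty in $M$ equal steps. For $h\in\Z$, the objective of \emph{level} $h$ is
\[
H_h(x,z):=g(x)+\ip{z}{x}+\frac hM R(x).
\]
We also set
\[
\eta_i:=\frac{\eps_i}{M},\qquad \theta:=\sum_i\phi_i\eta_i\leq\frac1{40},\qquad d(x,y):=\sum_i\eta_i|x_i-y_i|,\qquad u(y)_i:=\eta_i(2y_i-1).
\]
Adding $u(y)$ to the costs works against $y$, since
\begin{equation}\label{eq:push}
\ip{u(y)}{x-y}=-d(x,y).
\end{equation}

Call $z$ \emph{generic} if $H_h(\cdot,z+v)$ is injective on $\mX$ for all $h\in\Z$ and all $v\in\eta_1\Z\times\dots\times\eta_n\Z$. The other vectors lie in countably many hyperplanes. Genericity is preserved by adding integer multiples of $u(y)$, so we consider only generic vectors from now on. We write $\opt_h(F,z)$ for the unique minimizer of $H_h(\cdot,z)$ on $\mX\cap F$. A nominal call computes $\opt_0(F,z)$, and our goal is $\opt_M(\{0,1\}^n,c)$.

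\begin{lemma}[Transfer between levels]\label{lem:transfer}
If $y=\opt_h(F,z)$ and $j\geq|h-h'|$ is an integer, then $y=\opt_{h'}(F,z-ju(y))$.
\end{lemma}

\begin{proof}
Consider the value of $x$ minus the value of $y$. The change of level decreases this difference by at most $|h-h'|\,d(x,y)$. By \eqref{eq:push}, the change of costs increases it by $j\,d(x,y)$.
\end{proof}

The lemma suggests a recursion: find the optimum $y$ of level $h-1$, and certify it for level $h$ by solving level $h-1$ again with costs $z+u(y)$. The difficulty is that $z+u(y)$ is no longer well spread. Many different $y$ can lead to the same shifted vector, so probability accumulates near ties, and this can compound over the levels. Our algorithm therefore obeys the following rule. Before it starts a new solve at a shifted vector, it fixes enough variables that $y$ can be recovered from that vector. These variables are found one level lower.

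\subsection{Algorithm}

For $0\leq\gamma<d(w,y)$, let $\piv(y,w,\gamma)$ be the smallest index $i$ with $\sum_{k\leq i}\eta_k|w_k-y_k|>\gamma$. This index satisfies $w_i\neq y_i$ and
\begin{equation}\label{eq:piv}
0\leq\gamma-\sum_{k<i}\eta_k|w_k-y_k|<\eta_i.
\end{equation}
The method consists of two procedures that call each other.

\begin{algorithm}[ht]
\caption{$\Solve(h,F,z)$}
\begin{algorithmic}[1]
\STATE \textbf{Output:} $\opt_h(F,z)$, or ``empty'' if $\mX\cap F=\emptyset$
\STATE \textbf{if} $h=0$ \textbf{then return} the result of a nominal call for $(F,z)$
\STATE $y\leftarrow\Solve(h-1,F,z)$
\STATE \textbf{if} $y$ is ``empty'' \textbf{then return} ``empty''
\STATE \textbf{return} $\Lift(h,F,z-2u(y),y)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Lift(h,F,b,y)$}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a solution $y=\opt_{h-1}(F,b)$; write $u=u(y)$
\STATE \textbf{Output:} $\opt_h(F,b+2u)$
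\STATE \textbf{if} $h=0$ \textbf{then return} the result of a nominal call for $(F,b+2u)$
\STATE $F'\leftarrow F$, $J\leftarrow\emptyset$
\FOR{stage $j=1,2,3$}
\REPEAT
\STATE $w\leftarrow\Lift(h-1,F',b+(j-2)u,y)$ \hfill (test)
\IF{$w\neq y$}
\STATE $\gamma\leftarrow H_{h-1}(w,b+(j-1)u)-H_{h-1}(y,b+(j-1)u)$
\STATE $i\leftarrow\piv(y,w,\gamma)$, \ $F'\leftarrow F'\cap\{x_i=y_i\}$, \ $J\leftarrow J\cup\{i\}$ \hfill (fixing)
\ENDIF
\UNTIL{$w=y$}
\ENDFOR
\STATE $x^a\leftarrow\Solve(h,F\cap\{x_J=a\},b+2u)$ for each $a\in\{0,1\}^J\setminus\{y_J\}$ \hfill (branching)
\STATE \textbf{return} the minimizer of $H_h(\cdot,b+2u)$ among $y$ and the solutions $x^a$ found
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Correctness]\label{lem:correct}
Both procedures return the stated output, after a number of nominal calls that is bounded by a function of $n$ and $h$. In $\Lift$ with $h\geq1$, we have
\begin{align}
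y&=\opt_{h-2}(F',b+(j-2)u)&&\text{at every test in stage }j,\label{eq:dec1}\\
y&=\opt_h(F',b+2u)&&\text{at the branching step}.\label{eq:dec2}
\end{align}
\end{lemma}

\begin{proof}
We use induction on $h$ and, for fixed $h$, on the dimension of $F$. The case $h=0$ is clear.

In $\Lift$, we claim that $y=\opt_{h-1}(F',b+(j-1)u)$ throughout stage $j$. At the start of stage~1, this is the input condition. It persists under fixings because $y$ stays in $F'$. By Lemma~\ref{lem:transfer}, it implies \eqref{eq:dec1}. Hence each test has a valid input and returns
\begin{equation}\label{eq:w}
w=\opt_{h-1}(F',b+ju).
\end{equation}
If $w\neq y$, the claim gives $\gamma\geq0$, while \eqref{eq:w} and \eqref{eq:push} give $\gamma<d(w,y)$. So $i$ is well defined. It is not yet fixed in $F'$, because $w$ and $y$ both lie in $F'$ and $w_i\neq y_i$. There are thus at most $n$ fixings. When a stage ends, \eqref{eq:w} with $w=y$ is the claim for the next stage.

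After stage~3, we have $y=\opt_{h-1}(F',b+3u)$, and Lemma~\ref{lem:transfer} gives \eqref{eq:dec2}. The faces in the branching step partition $F\setminus F'$ and have smaller dimension than $F$. Hence $\Lift$ is correct. Finally, the input that $\Solve$ passes to $\Lift$ is valid by Lemma~\ref{lem:transfer}.
\end{proof}

We now state the main result. Its proof uses two lemmas on the effect of adaptivity, which are proven in Section~\ref{sec:adapt}.

\begin{theorem}[Smoothed number of nominal calls]\label{thm:main}
Let $c$ have a distribution in $\mD$ and let $M\geq40\kappa$ be a positive integer. Then $\Solve(M,\{0,1\}^n,c)$ returns the optimal solution of \eqref{eq:gen} with probability one. Its expected number of nominal calls is at most $8^M$.
\end{theorem}

\begin{proof}
Correctness follows from Lemma~\ref{lem:correct}, since $c$ is almost surely generic.

Let $N^{\mathrm S}_h(F,z)$ be the number of nominal calls of $\Solve(h,F,z)$. Let $N^{\mathrm L}_h(F,b)$ be that of $\Lift(h,F,b,\opt_{h-1}(F,b))$, and set it to zero if $\mX\cap F=\emptyset$. A run on $F$ only compares points of $F$. Hence neither function depends on the costs of the variables that are fixed in $F$. Define
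\[
A_h:=\sup_{F,\ \mu\in\mD}\int N^{\mathrm S}_h(F,z)\,d\mu(z),\qquad B_h:=\sup_{F,\ \mu\in\mD}\int N^{\mathrm L}_h(F,b)\,d\mu(b).
\]
These numbers are finite by Lemma~\ref{lem:correct}, and $A_0=B_0=1$. Let $h\geq1$ and fix a face $F$ that meets $\mX$. (On any other face, $\Solve$ makes one call.)

\emph{Cost of $\Solve$.} On the set $E_y=\{z:\opt_{h-1}(F,z)=y\}$, we have $y=\opt_{h-1}(F,z-2u(y))$ and therefore
\[
N^{\mathrm S}_h(F,z)=N^{\mathrm S}_{h-1}(F,z)+N^{\mathrm L}_h(F,z-2u(y)).
\]
Lemma~\ref{lem:measure} with $J=\emptyset$ and $q=-2$ gives
\begin{equation}\label{eq:recA}
A_h\leq A_{h-1}+e^{4\theta}B_h.
\end{equation}

\emph{Traces.} Consider the run of $\Lift(h,F,b,y)$ with $y=\opt_{h-1}(F,b)$. At any moment, its \emph{trace} is the sequence $\tau=((i_k,a_k,j_k))_{k=1}^{\ell}$ which records that its $k$th fixing set $x_{i_k}=a_k$ in stage $j_k$. Fixings made inside recursive calls are not recorded. The trace determines the current index set $J_\tau$ and the current face $F_\tau$. Let $E_{\tau,y}$ be the set of all $b$ for which $\opt_{h-1}(F,b)=y$ and the trace equals $\tau$ at some moment. By Lemma~\ref{lem:thin}, this set and all its measurable subsets satisfy condition~(b) of Lemma~\ref{lem:measure} for $J=J_\tau$. Put $\omega(\tau)=\prod_{i\in J_\tau}\phi_i\eta_i$. There are two choices for each $a_k$ and three for each $j_k$, so
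\begin{equation}\label{eq:traces}
\sum_{\tau\text{ of length }\ell}\omega(\tau)\leq(6\theta)^\ell.
\end{equation}

\emph{Cost of the tests.} For each pair $(\tau,j)$, a run makes at most one test in stage $j$ with current trace $\tau$. Let $E_y\subseteq E_{\tau,y}$ be the set on which it does. By \eqref{eq:dec1}, this test costs $N^{\mathrm L}_{h-1}(F_\tau,b+(j-2)u(y))$, and condition~(a) of Lemma~\ref{lem:measure} holds with face $F_\tau$, level $h-2$ and $q=j-2$. Since $|q|\leq1$, the pair $(\tau,j)$ contributes at most $e^{2\theta}\omega(\tau)B_{h-1}$ to the expected cost.

\emph{Cost of the branching step.} Fix $\tau$ and one of the $2^\ell-1$ assignments $a$ to $J_\tau$ that differ from the one recorded in $\tau$. Let $E_y\subseteq E_{\tau,y}$ be the set on which the final trace is $\tau$. The call for $a$ costs $N^{\mathrm S}_h(F\cap\{x_{J_\tau}=a\},b+2u(y))$. This function does not depend on the coordinates in $J_\tau$, because all of them are fixed. By \eqref{eq:dec2}, condition~(a) holds with face $F_\tau$, level $h$ and $q=2$. The pair $(\tau,a)$ therefore contributes at most $e^{4\theta}\omega(\tau)A_h$.

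Summing these contributions with \eqref{eq:traces} and using $\theta\leq1/40$, we obtain
\begin{equation}\label{eq:recB}
B_h\leq\frac{3e^{2\theta}}{1-6\theta}\,B_{h-1}+e^{4\theta}\Big(\frac1{1-12\theta}-\frac1{1-6\theta}\Big)A_h\leq3.72\,B_{h-1}+0.28\,A_h.
\end{equation}
Suppose that $A_{h-1},B_{h-1}\leq8^{h-1}$. As $e^{4\theta}\leq1.11$, inserting \eqref{eq:recA} into \eqref{eq:recB} gives $B_h\leq4\cdot8^{h-1}+B_h/3$. Hence $B_h\leq6\cdot8^{h-1}$, and \eqref{eq:recA} gives $A_h\leq7.66\cdot8^{h-1}$. By induction, $A_M\leq8^M$.
\end{proof}

The theorem does not require convexity of $R$. It applies, for example, to quadratic objectives and to min--max problems with arbitrary uncertainty sets. Taking $M=\max\{1,\lceil40\kappa_t\rceil\}$ gives our result for DRO.

\begin{corollary}[Exact DRO]\label{cor:dro}
Conditionally on the observations, \eqref{eq:dro} can be solved exactly with at most $8\cdot2^{120\kappa_t}$ nominal calls in expectation.
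\end{corollary}

In the next application, the instance is not perturbed at all. The only randomness is that of the sample.

\begin{corollary}[Smoothing by the data]\label{cor:gauss}
Let $f(x,s)=a(x)+\ip{s}{x}$, where the observations are i.i.d.\ Gaussian with unknown mean and known covariance $\Sigma$. Let $\hat s_t$ be the sample mean, and let $\mP_t$ consist of the distributions $N(m,\Sigma)$ with $(m-\hat s_t)^\top\Sigma^{-1}(m-\hat s_t)\leq\rho/t$. Suppose that $\Sigma\succeq\sigma^2I$, that each row of $\Sigma$ has $\ell_1$-norm at most $C\sigma^2$, and that each $x\in\mX$ has at least $\alpha n$ ones, where $\sigma,\alpha>0$. Then, in every round, \eqref{eq:dro} can be solved exactly with $2^{\OO(1+C\sqrt{\rho n/\alpha})}$ nominal calls in expectation.
\end{corollary}

\begin{proof}
We have $W_t(x)=a(x)+\ip{\hat s_t}{x}+R(x)$ with $R(x)=\sqrt{\rho\,x^\top\Sigma x/t}$. For $x,y\in\mX$,
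\[
\big|\sqrt{x^\top\Sigma x}-\sqrt{y^\top\Sigma y}\big|\leq\frac{|(x-y)^\top\Sigma(x+y)|}{2\sigma\sqrt{\alpha n}}\leq\frac{C\sigma}{\sqrt{\alpha n}}\,\|x-y\|_1.
\]
We may therefore take $\eps_i=C\sigma\sqrt{\rho/(\alpha nt)}$. Since $\Sigma\succeq\sigma^2I$, the distribution of $\hat s_t$ is a mixture of Gaussians with covariance $\sigma^2I/t$. Each of them lies in $\mD$ for $\phi_i=\sqrt{t/(2\pi\sigma^2)}$. Apply Theorem~\ref{thm:main} to each component, with $c=\hat s_t$ and $\kappa=C\sqrt{\rho n/(2\pi\alpha)}$.
\end{proof}

With $\rho=2\log(1/\delta)$, the value $W_t(x)$ bounds the true expected cost of any fixed $x$ with probability at least $1-\delta$. For fixed $C$ and $\alpha$, the exponent is then of order $\sqrt{n\log(1/\delta)}$.

\subsection{Bounded Adaptivity}\label{sec:adapt}

The first lemma shows that a shift which depends on $y$ does little harm if $y$ can be recovered after the shift. We write $b_{-J}$ for the coordinates of $b$ outside $J$.

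\begin{lemma}[Change of measure]\label{lem:measure}
Let $\mu\in\mD$ and $h,q\in\Z$. Let $F'$ be a face and $J$ a set of coordinates that are fixed in $F'$. For each $y\in\mX$, let $E_y$ be a measurable set of generic vectors such that
\begin{enumerate}
\item[(a)] $y=\opt_h(F',b+qu(y))$ for all $b\in E_y$;
\item[(b)] for every $b_{-J}$, the set $\{b_J:b\in E_y\}$ has Lebesgue measure at most $\prod_{i\in J}\eta_i$.
\end{enumerate}
Condition (b) is void if $J=\emptyset$. Then there is $\nu\in\mD$ such that, for every measurable $\Psi\geq0$ that does not depend on the coordinates in $J$,
\[
\sum_{y\in\mX}\int_{E_y}\Psi(b+qu(y))\,d\mu(b)\leq e^{2|q|\theta}\Big(\prod_{i\in J}\phi_i\eta_i\Big)\int\Psi\,d\nu.
\]
\end{lemma}

\begin{proof}
Let $\psi_i$ be the marginal densities of $\mu$, and set $\bar\psi_i(\xi)=\sup\{\psi_i(\xi'):|\xi'-\xi|\leq|q|\eta_i\}$. Each nonempty set $\{\psi_i>\lambda\}$ is an interval, and $\{\bar\psi_i>\lambda\}$ is this interval extended by $|q|\eta_i$ on both sides. Hence $\bar\psi_i$ is unimodal and bounded by $\phi_i$. Integrating over $\lambda\in(0,\phi_i)$ shows that its mass $Z_i$ lies in $[1,1+2|q|\phi_i\eta_i]$. The product $\nu$ of the densities $\bar\psi_i/Z_i$ therefore belongs to $\mD$, and $\prod_iZ_i\leq e^{2|q|\theta}$.

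Let $D_y$ be the set of all $z_{-J}$ for which $y$ is the unique minimizer of $H_h(\cdot,z)$ on $\mX\cap F'$. This is well defined because $J$ is fixed in $F'$. The sets $D_y$ are pairwise disjoint.

In the integral over $E_y$, bound $\psi_i$ by $\phi_i$ for $i\in J$ and integrate out $b_J$ using (b). Then substitute $z_{-J}=(b+qu(y))_{-J}$. By (a), only points of $D_y$ contribute, and $\psi_i(b_i)\leq\bar\psi_i(z_i)$. The integral is thus at most
\[
\Big(\prod_{i\in J}\phi_i\eta_i\Big)\int_{D_y}\Psi(z)\prod_{i\notin J}\bar\psi_i(z_i)\,dz_{-J}.
\]
Summing over the disjoint sets $D_y$ proves the claim.
\end{proof}

The second lemma shows that each fixing confines one cost coefficient to a short interval.

\begin{lemma}[Thin sections]\label{lem:thin}
Let $E_{\tau,y}$ be as in the proof of Theorem~\ref{thm:main}, and let $J=J_\tau$. For every $b_{-J}$, the set $\{b_J:b\in E_{\tau,y}\}$ has measure at most $\prod_{i\in J}\eta_i$.
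\end{lemma}

\begin{proof}
Assume that $E_{\tau,y}\neq\emptyset$, so that $y_{i_k}=a_k$ for all $k$. For $k=1,\dots,\ell$, define
\[
w^k(b):=\opt_{h-1}\big(F\cap\{x_{i_1}=a_1,\dots,x_{i_{k-1}}=a_{k-1},\ x_{i_k}=1-a_k\},\ b+j_ku(y)\big).
\]
Since $y$ and $\tau$ are fixed, $w^k$ does not depend on $b_{i_1},\dots,b_{i_k}$.

Let $b\in E_{\tau,y}$. The solution $w$ that causes the $k$th fixing satisfies \eqref{eq:w} and $w_{i_k}\neq a_k$, so it equals $w^k(b)$. It agrees with $y$ on $i_1,\dots,i_{k-1}$. Hence the corresponding $\gamma$ equals $(1-2a_k)b_{i_k}$ plus a term that does not depend on $b_{i_1},\dots,b_{i_k}$. By \eqref{eq:piv}, the coordinate $b_{i_k}$ lies in an interval of length $\eta_{i_k}$ that is determined by $b_{i_{k+1}},\dots,b_{i_\ell}$ and $b_{-J}$. Integrating these $\ell$ conditions in the order $b_{i_1},b_{i_2},\dots,b_{i_\ell}$ gives the bound.
\end{proof}

\subsection{DRO over Time}

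Corollary~\ref{cor:dro} treats each round separately. Once the ambiguity is small, one short list of solutions serves all later rounds.

\begin{theorem}[Zero regret]\label{thm:time}
Let $r_1\geq r_2\geq\dots$ be deterministic bounds with $\TV(p,\hat p_t)\leq r_t$ for all $p\in\mP_t$, and let $\sum_t\Prob(p^*\notin\mP_t)\leq\delta$. Define $\kappa_t$ by \eqref{eq:kappa} and suppose that $\kappa_{t_0}\leq1/24$. Then there is an online algorithm that almost surely solves \eqref{eq:dro} exactly in every round. In expectation, it makes at most $8\cdot2^{120\kappa_t}$ nominal calls in each round $t<t_0$, and at most $4+8\delta$ nominal calls in all rounds $t\geq t_0$ together.
\end{theorem}

\begin{proof}
For $t<t_0$, use Corollary~\ref{cor:dro}.

\emph{Building a list.} In a round $t'\geq t_0$, let $g=\E_{\hat p_{t'}}[f_0(\cdot,s)]$. Define $d$, $u$ and $\piv$ with $\eta=3r_{t'}L$, so that now $\theta=\sum_i\phi_i\eta_i\leq1/8$. The procedure $\List(F)$ makes two nominal calls to compute $y=\opt_0(F,c)$ and $w=\opt_0(F,c+u(y))$. If $w=y$, it returns $\{y\}$. Otherwise it sets $i=\piv(y,w,H_0(w,c)-H_0(y,c))$ and returns
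\[
\List(F\cap\{x_i=0\})\cup\List(F\cap\{x_i=1\}).
\]
We start from $F=\{0,1\}^n$. At a leaf, \eqref{eq:push} gives $H_0(x,c)-H_0(y,c)\geq d(x,y)$ for all $x\in\mX\cap F$. The list therefore contains a minimizer of $H_0(\cdot,c)+R$ for every $\eta$-Lipschitz function $R$.

To count the calls, fix a sequence of branching decisions $x_{i_1}=a_1,\dots,x_{i_\ell}=a_\ell$. Suppose that the node reached by the first $k-1$ decisions branches on $i_k$. Then $y$ is the nominal optimum on one side of this branch, and $w$ is the optimum for $c+u(y)$ on the other side. For each of the two possible sides, these solutions do not depend on $c_{i_1},\dots,c_{i_k}$. As in Lemma~\ref{lem:thin}, $c_{i_k}$ lies in one of two intervals of length $\eta_{i_k}$ that do not depend on $c_{i_1},\dots,c_{i_k}$. The sequence thus occurs with probability at most $\prod_k2\phi_{i_k}\eta_{i_k}$. The expected number of nodes at depth $\ell$ is at most $(4\theta)^\ell\leq2^{-\ell}$, so a list costs at most four calls in expectation.

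\emph{Reusing it.} Build a list in round $t_0$. If the current list stems from round $t'$, rebuild it in round $t$ only if $\TV(\hat p_t,\hat p_{t'})>2r_{t'}$. After this check, $\mP_t$ lies within distance $3r_{t'}$ of $\hat p_{t'}$, where $t'$ is the round of the current list. By Lemma~\ref{lem:tv}, the list contains a minimizer of $W_t$. We find it by evaluating $W_t$ on the list.

A rebuild implies $p^*\notin\mP_t$ or $p^*\notin\mP_{t'}$, since otherwise $\TV(\hat p_t,\hat p_{t'})\leq r_t+r_{t'}$. Each round occurs in at most two such pairs $(t',t)$. The expected number of lists is therefore at most $1+2\delta$. The rebuilding times depend only on the observations, which are independent of $c$. Hence the total is at most $4(1+2\delta)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds use a chain of $k$ bundles, each consisting of $2m$ parallel arcs. In every bundle, $m$ arcs have label $0$ and $m$ arcs have label $1$. There is one variable per arc, so $n=2km$. A \emph{route} $x$ uses one arc of each bundle, and its \emph{type} $v(x)\in\{0,1\}^k$ lists their labels. The costs $c_i$ are uniform on $[0,1/\phi]$. The parallel arcs absorb the perturbation: for a fixed type $v$, the cheapest route of that type has a cost $Z_v$ with
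\begin{equation}\label{eq:Z}
\E Z_v=\frac{k}{\phi(m+1)}.
\end{equation}

\subsection{Nominal Calls}

Let $k$ be even, $0<r\leq1$ and $0<\phi\leq1/r$, and set $m=\lceil64/(\phi r)\rceil$. The imbalance $I(x)=\sum_jv_j(x)-k/2$ is linear in $x$, with coefficients $\pm1/2$. There are two scenarios $s=\pm1$, and
\[
f(x,s)=\ip{c}{x}+s\,I(x).
\]
Let $\mX_0$ be the set of routes with $|I(x)|\geq k/8$. Choose $v^*$ uniformly among the vectors with $k/2$ ones, and let $\mX$ consist of $\mX_0$ and all routes of type $v^*$. The algorithm knows everything except $v^*$. The nominal solver breaks ties lexicographically.

Here $L_i=1$. For an ambiguity set of radius $r$, formula \eqref{eq:kappa} gives $128k\leq\kappa_t\leq130k$. Moreover, $0\leq R_t\leq rk$, so one nominal call yields a solution within $rk$ of the robust optimum.

\begin{theorem}[Oracle lower bound]\label{thm:lower}
Suppose that $\mP_t$ contains all $p$ with $|p(1)-1/2|\leq r/2$. Consider a randomized algorithm that returns a point $x_t\in\mX$ after $Q$ nominal calls in expectation. If $4Q+1\leq e^{k/8}/(2k+2)$, then
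\[
\E\Big[W_t(x_t)-\min_{x\in\mX}W_t(x)\Big]\geq\frac{rk}{64}.
\]
All expectations are over $v^*$, $c$ and the randomness of the algorithm.
\end{theorem}

\begin{proof}
Consider one call, with face $F$. Its objective is linear in $x$. Lexicographic tie-breaking amounts to adding a tiny linear term, so we may assume that the objective is injective. If $F$ contains no route, the answer does not depend on $v^*$. Otherwise, the routes in $F$ form a product over the bundles. The best of them, $x^\circ$, uses the best allowed arc in every bundle. Its type $v^\circ$ is determined by the call and by $c$.

We claim that if $\|v^\circ-v^*\|_1\geq k/4$, the answer is the same as for the feasible set $\mX_0$. Suppose instead that the call returns a route $x$ of type $v^*$. Form $x^+$ from $x$ by switching to the arc of $x^\circ$ in every bundle with $v^\circ_j>v^*_j$. Form $x^-$ in the same way from the bundles with $v^\circ_j<v^*_j$. Both routes lie in $F$, and $I(x^+)-I(x^-)\geq k/4$. One of them therefore belongs to $\mX_0$. It differs from $x$ and is strictly better, a contradiction.

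A uniform binary vector has exactly $k/2$ ones with probability at least $1/(k+1)$. By Hoeffding's inequality, every fixed $v$ thus satisfies
\[
\Prob\big(\|v-v^*\|_1<k/4\big)\leq(k+1)e^{-k/8}.
\]
Fix $c$ and the randomness of the algorithm, and run it against $\mX_0$ for at most $\lfloor4Q\rfloor$ calls. This yields at most $4Q+1$ types that do not depend on $v^*$, one for each call and one for the output. With probability at least $1/2$, all of them have distance at least $k/4$ from $v^*$. In that case, the true run does not return a route of type $v^*$ within $4Q$ calls. By Markov's inequality, it makes more than $4Q$ calls with probability at most $1/4$. Hence $\Prob(x_t\in\mX_0)\geq1/4$.

Every route satisfies $W_t(x)\geq r|I(x)|$, so $\E W_t(x_t)\geq rk/32$. Routes of type $v^*$ satisfy $W_t(x)=\ip{c}{x}$. By \eqref{eq:Z}, the expected optimum is therefore at most $rk/64$.
\end{proof}

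Thus $2^{\Omega(\kappa_t)}$ calls are necessary, which matches Corollary~\ref{cor:dro}. Since $rk\sum_i\phi_i\leq130k^2$, the exponent of Proposition~\ref{prop:enum} is also optimal as a function of $\Delta\sum_i\phi_i$. With $c=0$ and $m=1$, the same proof gives $2^{\Omega(n)}$ for every $r>0$. Some randomness in the costs is therefore needed.

The theorem also applies over time. Take $\phi=1$, $p^*=(1/2,1/2)$ and the confidence intervals of \citet{Aigner}. Let $r=\Theta(\sqrt{\log T/T})$ be their smallest half-width in rounds $T/2,\dots,T$. In each of these rounds, the assumption on $\mP_t$ holds with probability tending to one. Given a total budget of calls that is polynomial in $T$, choose $k$ as a large multiple of $\log T$ and apply the theorem conditionally on the observations. The expected average regret is then $\Omega(G\sqrt{\log T/T})$, where $G=3k/2$ bounds $|f|$. For binary decisions and large enough $n$, the regret bound of \citet{Aigner} can hence be improved by at most a factor of order $\sqrt{\log T}$.

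\subsection{Route Choice}

Knowing the feasible set explicitly does not remove the exponential dependence on $\kappa_t$. We use the randomized Gap Exponential Time Hypothesis \citep{Dinur,MR}. It asserts that there are constants $\alpha,\beta,D>0$ with the following property. For 3-CNF formulas with $k$ variables and at most $Dk$ clauses, no bounded-error algorithm with running time $\OO(2^{\alpha k})$ distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\beta$ of the clauses. An algorithm reads the binary digits of $c$ as it needs them.

\begin{theorem}[Conditional lower bound]\label{thm:eth}
Under this hypothesis, there is $\alpha'>0$ such that no algorithm solves \eqref{eq:dro} in expected time $(n|\mS|)^{\OO(1)}2^{\alpha'\kappa_t}$. This holds for shortest paths in acyclic networks, with interval ambiguity sets and costs $c_i$ that are uniform on $[0,1]$.
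\end{theorem}

\begin{proof}
Take a formula with $K\leq Dk$ clauses in which every variable occurs, so that $k\leq3K$. Set $m=\lceil30K/\beta\rceil$ and let $\mX$ be the set of all routes. We read types as truth assignments. For each clause $C$, there is a scenario in which $f_0(x,C)$ is one minus the number of literals of $C$ that are true under $v(x)$. There are $K$ further scenarios with $f_0=0$. These costs are linear on routes. They can be made nonnegative by adding a constant to every arc, which shifts all route costs equally.

Let $\hat p_t$ be uniform on the $K$ further scenarios, and let $\mP_t$ contain all distributions with $\|p-\hat p_t\|_\infty\leq1/K$. A clause scenario has cost $1$ if the clause is violated and cost at most $0$ otherwise. The worst distribution therefore moves mass $1/K$ to each violated clause, and
\[
W_t(x)=\ip{c}{x}+\frac{\#\{\text{clauses violated by }v(x)\}}{K}.
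\]
For an arc $i$ in bundle $j$, we may take $\eps_{t,i}$ to be the fraction of clauses that contain variable $j$. This gives $\kappa_t\leq6m=\OO(k)$, while $n|\mS|$ is polynomial in $k$.

If the formula is satisfiable, the expected optimum is at most $k/m\leq\beta/10$ by \eqref{eq:Z}. The optimum is then less than $\beta$ with probability at least $9/10$. In the other case, it is always at least $\beta$. Draw $c$, run the assumed algorithm for ten times its bound on the expected time, and accept if the returned route violates less than a fraction $\beta$ of the clauses. This test is correct with probability at least $4/5$. For small $\alpha'$, it contradicts the hypothesis.
\end{proof}

\section{Conclusion}

For binary decisions with perturbed costs, the number of nominal calls needed for exact DRO is exponential in $\kappa_t$. With a fixed scenario set and perturbations of constant size, the problem is subexponential as soon as the number of observations grows with $n$. It becomes polynomial near $t=n^2$, up to logarithmic factors, and soon afterwards the solver is hardly needed any more. Well before this threshold, no general method with polynomially many calls improves substantially on the guarantee of the nominal solution.

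These results are theoretical. We have not optimized the constant $120$ in the exponent, and we report no experiments. It remains open whether Theorem~\ref{thm:main} extends to general integer variables, and whether a standard branch-and-bound method attains the same bound.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:enum}]
Condition on the observations, and write the nominal objective as $g(x)+\ip{c}{x}$. Let $\mathcal N$ be the set of solutions whose nominal value is within $\Delta$ of the minimum. Since $0\leq R_t\leq\Delta$, every robust optimum lies in $\mathcal N$. The procedure of \citet{Lawler} lists solutions in order of nominal value, with one initial call and at most $n$ further calls per solution. It remains to bound $\E|\mathcal N|$.

A set $J$ of coordinates is \emph{shattered} if every pattern in $\{0,1\}^J$ occurs as $x_J$ for some $x\in\mathcal N$. The lemma of \citet{Pajor} states that $|\mathcal N|$ is at most the number of shattered sets, the empty set included.

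Fix $J$ with $|J|=\ell\geq1$ such that all patterns on $J$ occur in $\mX$, and fix $c_{-J}$. For $a\in\{0,1\}^J$, let $g_J(a)$ be the minimum of $g(x)+\ip{c_{-J}}{x_{-J}}$ over all $x\in\mX$ with $x_J=a$. If $J$ is shattered, then $c_J$ lies in the convex set
\[
\mathcal K=\big\{z\in\R^J:\ g_J(a)-g_J(a')+\ip{z}{a-a'}\leq\Delta\ \text{ for all }a,a'\in\{0,1\}^J\big\}.
\]
Any $z,z'\in\mathcal K$ satisfy $\|z-z'\|_1=\max_{a,a'}\ip{z-z'}{a-a'}\leq2\Delta$. Hence $(\mathcal K-\mathcal K)/2$ lies in the $\ell_1$-ball of radius $\Delta$. The Brunn--Minkowski inequality gives
\[
\operatorname{vol}\mathcal K\leq\operatorname{vol}\frac{\mathcal K-\mathcal K}{2}\leq\frac{(2\Delta)^\ell}{\ell!}.
\]
So $J$ is shattered with probability at most $\frac{(2\Delta)^\ell}{\ell!}\prod_{i\in J}\phi_i$. Put $\lambda=2\Delta\sum_i\phi_i$. Summing over $J$, we obtain
\[
\E|\mathcal N|\leq\sum_{\ell\geq0}\frac{\lambda^\ell}{(\ell!)^2}\leq\Big(\sum_{\ell\geq0}\frac{\lambda^{\ell/2}}{\ell!}\Big)^2=e^{2\sqrt\lambda}.\qedhere
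\]
\end{proof}

\end{document}
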